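# Half an Expert: What Does It Cost to Use Unreliable Advice Safely in Causal Discovery?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guess2Graph (Hiremath et al., 2025) lets an unreliable expert reorder the tests of a causal discovery algorithm, and guarantees that a better-than-random expert does no harm. We determine how much of an expert's value *any* method with this guarantee can keep. An expert of accuracy $p$, used safely, matches an expert of accuracy $a$, used optimally, up to a constant factor in error probability if
$$\mathrm{KL}(p\,\|\,1/2)>\mathrm{KL}(a\,\|\,1-a).$$
If the inequality is reversed, this is impossible. Safety therefore costs about half of the expert's advantage over chance. The threshold is attained by a calibrated soft prior, which applies to every randomized learner. Extending the guarantee to Hamming distance raises the price to $\Theta(\sqrt{\log d})$ on $d$ variables, and extending it to F1 can require a nearly perfect expert. Finally, we construct models on which every data-independent test ordering fails at accuracy $0.99$, while the calibrated prior, applied to the same PC algorithm, succeeds at accuracy $1/2+O(1/d)$.

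## 1 Introduction

Finite samples often leave a causal graph undetermined, and human experts or language models can supply some of the missing information. Their reliability is rarely known. Hiremath et al. (2025) therefore ask that an expert-aided method remain consistent, improve with expert accuracy, and be no worse than its unaided version once the expert beats chance.

They argue that soft priors forfeit such guarantees, and restrict the expert to choosing the order of conditional independence tests (CITs). Their algorithm gPC-Guess meets all three criteria for the probability of recovering the skeleton exactly. Their theorems give the sign of the improvement but not its size, and they do not cover metrics that tolerate errors.

This leaves two questions. First, *how much of an expert's value must be given up to meet these criteria?* Second, *how much more is lost by allowing the expert only to order tests?*

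**Contributions**

- **The exact price of safety** (Sec. 4). A soft prior can be calibrated to meet all three criteria for any randomized learner (Thm. 4.1). It competes with the best unrestricted algorithm on one side of an explicit threshold (Thm. 4.3). No safe algorithm does so on the other side (Thm. 4.5).
- **The price of error-tolerant metrics** (Sec. 5). Protecting Hamming distance as well costs a factor $\Theta(\sqrt{\log d})$ in advantage. Protecting F1 can cost almost everything.
- **The limits of test ordering** (Sec. 6). Ordering tests in advance can lose almost all of what a safe method keeps. The expected F1 of PC-Guess can even be close to $1-p$, so that better experts give worse graphs.

## 2 Related Work

**Expert-Aided Discovery.** Priors that decay with distance from an expert's graph go back to Heckerman et al. (1995). Among recent methods, Shan and Zhou (2026) learn how far to trust a prior. Their safety guarantee concerns data-fit risk and has slack of order $d^2/n$. Scutari et al. (2026) bound the mass that a misplaced prior leaves on the true graph. Tench and Demeester (2026) let an expert arbitrate within an ensemble, with empirical support. Mohsin et al. (2026) calibrate advice on separate graph tasks. To our knowledge, no earlier work compares an exact finite-sample no-harm guarantee with the best possible use of the expert.

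**Order Dependence.** Colombo and Maathuis (2014) remove the order dependence of PC, while Dash and Druzdzel (1999) use it to generate candidate graphs. Our examples place faithful models near unfaithful ones, as in Robins et al. (2003).

**Distribution-Preserving Selection.** Asking what a safety constraint costs a Bayes rule follows Hodges and Lehmann (1952). Our calibration is matrix scaling (Sinkhorn, 1967), also known from entropic transport (Cuturi, 2013) and logit share inversion (Berry, 1994). Distribution-preserving reweighting of this kind is used in text watermarking (Dathathri et al., 2024; Tsur et al., 2025). Our contribution is its sharp analysis as a decoder of noisy advice.

## 3 Problem Setup and Safety Criteria

There are $d$ variables and $M=\binom d2$ pairs. A skeleton is a set of pairs, and $\operatorname{dist}(S,S')=|S\triangle S'|$ is the structural Hamming distance (SHD). A *model* is a DAG with a distribution that is Markov and faithful to it. Its skeleton is $S^*$, and the data are $n$ independent samples.

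As in Hiremath et al. (2025), an expert of *accuracy* $p$ supplies a guess $B$ that classifies each pair correctly with probability $p$, independently of the other pairs and of the data. Its *advantage* is $2p-1$. Logarithms are natural, and KL denotes divergence between Bernoulli laws.

A *base learner* computes a distribution $\mu$ over skeletons from the data and returns a draw from $\mu$. For example, $\mu$ may be the law of PC's output under a random test order, the empirical law of $N$ random or bootstrapped runs of any method, or a posterior. Let $\Phi$ be an algorithm's probability of returning $S^*$, and let $\bar\Phi=\mathbb E\,\mu(S^*)$ be that of the base learner.

### 3.1 Design Criteria

We use the criteria of Hiremath et al. (2025), with the threshold $1/2$ that their theorems attain.

- **C1.** If $\bar\Phi\to1$ as $n\to\infty$, then $\Phi\to1$ for every guess.
- **C2.** $\Phi$ is nondecreasing in $p$.
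- **C3.** $\Phi\ge\bar\Phi$ whenever $p\ge1/2$.

An algorithm is *safe* if C3 holds on every model. More generally, it is *safe for a loss with slack $\sigma$* if, on every model and for every $p\ge1/2$, its expected loss exceeds the base learner's by at most $\sigma$.

### 3.2 The Benchmark

Fix a finitely supported prior over models. Let $\operatorname{err}_A(p)$ be the prior-averaged probability that algorithm $A$ misses $S^*$ at accuracy $p$. Let $\operatorname{err}^*(a)$ be the minimum of $\operatorname{err}_A(a)$ over all algorithms, safe or not.

The *posterior learner* takes $\mu$ to be the posterior given the data alone. We ask when a safe augmentation of it achieves
$$\operatorname{err}_A(p)\le C\operatorname{err}^*(a),$$
with $C$ independent of the prior, $d$ and $n$. The ratio of advantages $(2p-1)/(2a-1)$ that this requires is the *price of safety*.

## 4 The Price of Safety for Perfect Recovery

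### 4.1 The Calibrated Prior

The usual soft prior, Soft($a$), draws $S$ with probability proportional to
$$\mu(S)\left(\frac a{1-a}\right)^{-\operatorname{dist}(S,B)}.$$
It is unsafe because even a guess made of coin flips distorts $\mu$ on average. We remove this distortion by adjusting the weights before the guess is read.

> **Algorithm 1: Calibrated Prior, CP($q$)**, with tuning parameter $q\in(1/2,1)$.
>
> 1. Set $\lambda=\sqrt{q/(1-q)}$.
> 2. Choose positive weights $w$ on the support of $\mu$ so that
> $$K(S\mid B)=\frac{w(S)\lambda^{-\operatorname{dist}(S,B)}}{\sum_{S'}w(S')\lambda^{-\operatorname{dist}(S',B)}}\quad\text{satisfies}\quad 2^{-M}\sum_BK(S\mid B)=\mu(S).\tag{1}$$
> 3. Read the guess $B$ and return a draw from $K(\cdot\mid B)$.

The weights exist by Sinkhorn's theorem: a positive matrix can be rescaled by rows and columns to have any positive row and column sums with equal totals. The output is always a skeleton that the base learner could have returned.

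### 4.2 Theoretical Guarantees

**Theorem 4.1 (Safety).** *For every base learner and every $q$, CP($q$) satisfies C1–C3. Criteria C2 and C3 hold even when each pair has its own accuracy.*

The concern is that calibration might raise the weight of a wrong skeleton enough to cancel the expert's evidence. The next lemma limits this effect.

**Lemma 4.2 (Odds Bound).** *Let $\mu(s)>0$. Put $R_e=1/(2q)$ if $B$ agrees with $s$ on pair $e$, and $R_e=1/(2-2q)$ otherwise. For all $S$ and $B$,*
$$\frac{K(S\mid B)}{K(s\mid B)}\le\frac{\mu(S)}{\mu(s)}\prod_{e\in S\triangle s}R_e .\tag{2}$$

**Theorem 4.3 (Performance).** *Let $a,q\in(1/2,1)$ satisfy $\mathrm{KL}(q\|1/2)>\mathrm{KL}(a\|1-a)$. There is $C=C(a,q)$ such that, for every $p\ge q$:*

*(a) For every base learner and model, the failure probability of CP($q$) at accuracy $p$ is at most $C$ times that of Soft($a$) at accuracy $a$.*

*(b) For every prior, CP($q$) applied to the posterior learner has $\operatorname{err}(p)\le2C\operatorname{err}^*(a)$.*

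*One may take $C=1$ if $2q-1\ge(2a-1)/\sqrt{a(1-a)}$.*

**Proof sketch.** Under Soft($a$), each answer contributes the likelihood ratio of accuracy $1-a$ against accuracy $a$. By (2), under CP($q$) it contributes at worst the likelihood ratio of accuracy $1/2$ against accuracy $q$. We exchange these ratios one pair at a time inside a small power of the success probability (App. A.3).

Solving (1) exactly involves a sum over all guesses. There is also a fast variant, a linear tilt of the kind used by Chen and Eldan (2022) and Dathathri et al. (2024).

**Proposition 4.4 (Sequential Variant).** *Start from $\mu$ and process the pairs in a fixed order. If the skeletons agreeing with $B$ on the current pair have mass $t$, multiply their masses by $1+(2q-1)(1-t)$ and all others by $1-(2q-1)t$. A draw from the final distribution satisfies C1, C3 and Theorem 4.3. The procedure takes $O(NM)$ operations when $\mu$ has $N$ atoms.*

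### 4.3 A Matching Lower Bound

**Theorem 4.5 (Optimality).** *Let $p\in[1/2,1]$ and $a\in(1/2,1)$ satisfy $\mathrm{KL}(p\|1/2)<\mathrm{KL}(a\|1-a)$. For every $C$, all large $d$ and every $n$, there is a prior on two linear Gaussian models under which every safe augmentation $A$ of the posterior learner has*
$$\operatorname{err}_A(p)>C\operatorname{err}^*(a).$$

The algorithm may know $p$ and the prior, and it may return any skeleton. Theorems 4.3 and 4.5 give the following thresholds.

| Accuracy $p$, used safely | 0.6 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|
| Accuracy $a$, used optimally | 0.550 | 0.601 | 0.653 | 0.708 | 0.777 |

**Remark 4.6.** Near $1/2$ the two divergences are asymptotic to $(2p-1)^2/2$ and $2(2a-1)^2$, so the price tends to exactly $2$. At the other end, even a perfect expert, used safely, cannot match a $78\%$ expert on all priors.

## 5 Error-Tolerant Metrics

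Hiremath et al. (2025, App. C.5) explain why their analysis does not reach metrics that count errors. We show that guarantees for these metrics are inherently more expensive. The base learner in this section is the posterior learner.

### 5.1 Hamming Distance

The following algorithm proposes a skeleton from a noisy copy of the guess, then checks the proposal with the remaining information. The split is a form of data fission (Leiner et al., 2025).

> **Algorithm 2: Certified Switch**, with parameters $q\in(1/2,1]$ and $\delta\in(0,1/2]$.
>
> 1. Draw $S_0\sim\mu$. Form $B'$ by flipping each entry of $B$ independently with probability $1/4$.
> 2. Let $S_1$ be the most probable skeleton given the data and $B'$, computed as if the expert had accuracy $q$.
> 3. Put $v(X)=\operatorname{dist}(X,S_0)-\operatorname{dist}(X,S_1)$. Return $S_1$ if
> $$v(B)\ge\tfrac12\max\{v(B'),0\}+\sqrt{2\operatorname{dist}(S_0,S_1)\log(1/\delta)}.$$
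> Otherwise return $S_0$.

**Theorem 5.1 (Upper Bound).**

*(a) On every model and for every $p\ge1/2$, the output is farther from $S^*$ than $S_0$ is with probability at most $\delta$.*

*(b) If $2q-1=(2a-1)\sqrt{32\log(1/\delta)}$, then $\operatorname{err}(q)\le17\operatorname{err}^*(a)+2\delta$.*

With $\delta=d^{-4}$, the algorithm has slack $d^{-4}$ for perfect recovery and $d^{-2}$ for SHD. Its price is $O(\sqrt{\log d})$, up to the additive error $2d^{-4}$. This order is necessary even with far more slack for SHD.

**Theorem 5.2 (Lower Bound).** *There is $c>0$ with the following property. For all large $d$ divisible by $4$ and every $n$, there is a prior such that:*

*(a) $\operatorname{err}^*(a)\le e^{-(2a-1)^2M/2}$ for all $a\ge1/2$.*

*(b) Every algorithm that is safe for perfect recovery with slack $d^{-4}$, and for SHD with slack $\sqrt d$, has $\operatorname{err}(p)\ge1/10$ whenever $0\le2p-1\le c\sqrt{\log d}/d$.*

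**Proof sketch.** The prior has two candidates. If the truth is equidistant from them, SHD safety nearly fixes the probability of choosing each, at every accuracy up to $3/4$. Analytic continuation then shows that the decision rule has almost no nonconstant even Fourier terms of low degree. Such a rule can at most roughly double a candidate's probability (App. A.7). The unknown accuracy acts much like the unknown variance in Dantzig (1940).

### 5.2 F1 Score

Let $\mathrm{F1}(S,S^*)=2|S\cap S^*|/(|S|+|S^*|)$, with value $1$ if both sets are empty.

**Proposition 5.3.** *For every $d\ge2$, $n$ and $\sigma>0$, there is a prior with $\operatorname{err}^*(a)\le e^{-(2a-1)^2M/2}$ under which every algorithm that is safe for $1-\mathrm{F1}$ with slack $\sigma$ has $\operatorname{err}(p)\ge(1-p)/4-\sigma$.*

An unrestricted algorithm thus attains vanishing error at accuracy $1/2+\omega(1/d)$. An F1-safe algorithm with vanishing slack needs accuracy $1-o(1)$.

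## 6 The Limits of Test Ordering

PC starts from the complete graph. At level $k=0,1,\dots$ it visits the remaining pairs in a fixed order. It deletes a pair if the CIT accepts independence given some $k$ current neighbors of one of its endpoints. gPC visits each pair once and tries all sizes. PC-Guess and gPC-Guess place the pairs guessed absent first, in random order within each group. Our lower bound allows any way of turning the guess into an order.

**Theorem 6.1 (Separation).** *Fix $m,L\ge1$, $\eta>0$, and a CIT that is consistent for all finite-valued distributions. Let $d=m(2L+9)$. For all large $n$ there is a uniform prior on $4^m$ models such that, for $p\ge1/2$:*

*(a) Every algorithm without an expert recovers $S^*$ with probability at most $2^{-m}+\eta$.*

*(b) PC and gPC, under any order chosen from the guess without seeing the data, recover $S^*$ with probability at most $p^m+\eta$.*

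*(c) If $p\ge q$, then CP($q$), applied to PC with a uniformly random order, fails with probability at most $me^{-(2q-1)^2L^2/8}+\eta$.*

For any fixed $p<1$, a large constant $m$ makes (a) and (b) as small as desired. Advantage $O(1/d)$ then suffices in (c), with the same tests and the same possible PC outputs.

**Proof sketch.** In each of $m$ blocks, the relative order of two pairs starts a cascade that decides $L^2$ further edges. The two outcomes fit the data equally well. An order chosen in advance has only two relevant answers from the expert. A choice made after running PC can use all $L^2$ answers (App. A.9).

The same cascade reverses monotonicity for F1, the metric reported in the experiments of Hiremath et al. (2025).

**Proposition 6.2.** *Under the same hypotheses with $m=1$, there is a model on which the expected F1 of PC-Guess is within $O(1/L)+\eta$ of $1-p$, for every $p\in[0,1]$.*

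**Discussion.** The criteria of Guess2Graph cost about half of an expert's advantage, while restricting the expert to test ordering can cost nearly all of it.

These are worst-case statements, and we report no experiments. The lower bounds in Sections 4 and 5 use undetectably weak edges, and those in Section 5 also use dense graphs. Section 6 uses large alphabets. The calibrated prior leaves a deterministic base learner unchanged. Its safety holds for every $q$, but its optimality needs $q$ close to $p$. We leave open adaptation to unknown $p$, the case of equal divergences, and C2 for the sequential variant.

## Appendix A: Lemmas, Theorems, and Proofs

### A.1 Proof of Theorem 4.1

Change one entry of $B$ so that it agrees with $s$. Then $\operatorname{dist}(s,B)$ falls by one, and no other distance falls by more. Hence $K(s\mid B)$ is nondecreasing in the indicators that $B$ agrees with $s$. Taking $s=S^*$ and coupling these independent indicators monotonically gives C2, in each pair's accuracy.

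When all accuracies are $1/2$, the guess is uniform, and (1) gives $\Phi=\bar\Phi$. Together with C2, this proves C3.

Finally, (1) implies $K(S\mid B)\le2^M\mu(S)$. So $1-\Phi\le2^M(1-\bar\Phi)$ for every guess, which proves C1. ∎

### A.2 Proof of Lemma 4.2

We may assume $\mu(S)>0$. Let $\Delta=S\triangle s$. Put $\xi_e=1$ if $B$ agrees with $s$ on $e$, and $\xi_e=-1$ otherwise. Then
$$K(s\mid B)=\frac{w(s)}{w(S)}\,K(S\mid B)\prod_{e\in\Delta}\lambda^{\xi_e}.\tag{3}$$

As functions of the indicators that $B$ agrees with $S$, the factor $K(S\mid B)$ is nondecreasing and the product is nonincreasing. Under a product measure, such functions have nonpositive covariance (Harris, 1960). Averaging (3) over uniform $B$ and using (1) therefore gives
$$\mu(s)\le\frac{w(s)}{w(S)}\,\mu(S)\,\kappa^{|\Delta|},\qquad\kappa=\frac{\lambda+\lambda^{-1}}2 .$$
Substitute this bound on $w(S)/w(s)$ into (3). Since $\kappa\lambda^{-\xi_e}=R_e$, we obtain (2). ∎

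### A.3 Proof of Theorem 4.3

Define two random variables of mean one:
$$R=\begin{cases}r_1=\frac1{2q}&\text{w.p. }q,\\[2pt] r_2=\frac1{2-2q}&\text{w.p. }1-q,\end{cases}\qquad R'=\begin{cases}r_1'=\frac{1-a}a&\text{w.p. }a,\\[2pt] r_2'=\frac a{1-a}&\text{w.p. }1-a.\end{cases}$$
At $\theta=0$, the functions $\mathbb ER^{-\theta}$ and $\mathbb ER'^{-\theta}$ both equal $1$. Their derivatives there are $\mathrm{KL}(q\|1/2)$ and $\mathrm{KL}(a\|1-a)$. So some $\theta\in(0,1]$ satisfies
$$\mathbb ER^{-\theta}\ge\mathbb ER'^{-\theta}.\tag{4}$$
For $\theta=1$, inequality (4) is equivalent to $(2q-1)^2\ge(2a-1)^2/(a(1-a))$. We prove the theorem with $C=1/\theta$.

**Step 1: One pair.** We claim that
$$\mathbb E(t+R)^{-\theta}\ge\mathbb E(t+R')^{-\theta}\quad\text{for all }t\ge0.\tag{5}$$
The argument is a cut criterion in the style of Karlin and Novikoff (1963).

Let $H(x)=\mathbb E(R-x)_+-\mathbb E(R'-x)_+$. It is continuous and piecewise linear, with knots at the four atoms, and it vanishes at and beyond the extreme atoms. Because the means are equal, $H\le0$ at $r_1,r_2$ and $H\ge0$ at $r_1',r_2'$. Taylor's formula gives
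$$\mathbb E(t+R)^{-\theta}-\mathbb E(t+R')^{-\theta}=\theta(\theta+1)\int(t+x)^{-\theta-2}H(x)\,dx .$$

Suppose $r_2<r_2'$. Since $r_1r_2>1=r_1'r_2'$, we would also have $r_1>r_1'$. Then $H\le0$ and $H\not\equiv0$, contradicting (4). So $r_2\ge r_2'$.

If $r_1\le r_1'$, then $H\ge0$ and (5) follows. Otherwise $r_1'<r_1<r_2'\le r_2$, so there is $x_0>0$ with $H\le0$ to its left and $H\ge0$ to its right. The function $\rho(x)=(x/(t+x))^{\theta+2}$ is nondecreasing. Hence, by (4),
$$\int\rho(x)\,x^{-\theta-2}H(x)\,dx\ \ge\ \rho(x_0)\int x^{-\theta-2}H(x)\,dx\ \ge\ 0 .$$
This proves (5).

**Step 2: All pairs.** By C2 we may take $p=q$. Condition on $\mu$ and put $s=S^*$. If $\mu(s)=0$, both algorithms fail. Otherwise define
$$Y=\Big(1+\sum_{S\ne s}\frac{\mu(S)}{\mu(s)}\prod_{e\in S\triangle s}R_e\Big)^{-1},$$
where the $R_e$ are independent copies of $R$. Define $Y'$ in the same way from $R'$. By Lemma 4.2, CP($q$) succeeds with probability at least $\mathbb EY$. Soft($a$) succeeds with probability exactly $\mathbb EY'$.

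As a function of a single $R_e$, the quantity $1/Y$ is affine, with positive intercept and nonnegative slope. Replacing the variables one at a time and applying (5) gives $\mathbb EY^\theta\ge\mathbb EY'^\theta$.

For $y\in[0,1]$ we have $\theta(1-y)\le1-y^\theta\le1-y$. Therefore
$$\theta(1-\mathbb EY)\le1-\mathbb EY^\theta\le1-\mathbb EY'^\theta\le1-\mathbb EY'.$$
Averaging over $\mu$ proves (a).

**Step 3: The benchmark.** For the posterior learner, Soft($a$) samples the exact posterior $\pi$ given the data and a guess of accuracy $a$. As in Cover and Hart (1967), its success probability is
$$\mathbb E\sum_S\pi(S)^2\ge\big(\mathbb E\max_S\pi(S)\big)^2=(1-\operatorname{err}^*(a))^2\ge1-2\operatorname{err}^*(a).$$
Together with (a), this proves (b). ∎

### A.4 Proof of Proposition 4.4

Put $\Gamma=2q-1$. Each update preserves total mass. Fix $s$, and let $u$ be the current mass of the skeletons that agree with $s$ on the current pair $e$. With $\xi_e$ as in A.2, their masses are multiplied by $1+\xi_e\Gamma(1-u)$. All other masses are multiplied by $1-\xi_e\Gamma u$.

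The mass of $S^*$ is thus a submartingale when $p\ge1/2$, which gives C3. For a uniform guess, every mass is a martingale. So the averaging identity in (1) holds, and C1 follows as in A.1.

Finally,
$$(1+\xi_e\Gamma)(1-\xi_e\Gamma u)=1+\xi_e\Gamma(1-u)-\Gamma^2u .$$
So whenever $e\in S\triangle s$, the odds of $s$ against $S$ are multiplied by at least $1+\xi_e\Gamma=1/R_e$. Otherwise they are unchanged. This is (2).

The variable $Y$ in A.3 is nondecreasing in the correctness of each answer. That proof therefore applies to every $p\ge q$ without C2. ∎

### A.5 Weak Models and Proof of Theorem 4.5

Fix $n$ and $\eta>0$. For each skeleton $s$, orient its edges by variable index and choose a faithful linear Gaussian model $P_s$ with weights near $0$ and noise variances near $1$. This is possible because unfaithful parameters have measure zero (Spirtes et al., 2000). By continuity, we can make the $n$-sample laws of any two $P_s$ differ by at most $\eta$ in total variation.

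Write $+$ for the complete skeleton and $-$ for the empty one. Let $\Pi(\varepsilon,\eta)$ be the prior with mass $\varepsilon$ on $P_+$ and $1-\varepsilon$ on $P_-$. We use two facts.

- Averaged over this prior, the posterior learner returns $+$ with probability $\varepsilon$. So under *every* $P_s$ it returns $+$ with probability within $\eta$ of $\varepsilon$, and otherwise returns $-$.
- A majority vote over the guess gives $\operatorname{err}^*(a)\le e^{-(2a-1)^2M/2}$, by Hoeffding's inequality.

**Proof of Theorem 4.5.** Put $I=\mathrm{KL}(p\|1/2)$, and define $g>0$ by $\mathrm{KL}(a\|1-a)=I+4g$. Use the prior $\Pi(\varepsilon,\varepsilon)$ with $\varepsilon=e^{-M(I+2g)}$. Limits are as $d\to\infty$, uniformly in $A$ and $n$.

By safety, under $P_-$ with a uniform guess, $A$ returns $-$ with probability at least $1-2\varepsilon$. So under $P_+$ with a uniform guess, it returns $+$ with probability at most $3\varepsilon$.

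Under $P_+$, a guess of accuracy $p$ has density $e^\Lambda$ with respect to the uniform law. Here $\Lambda$ is a sum of $M$ i.i.d. terms of mean $I$. The success probability under $P_+$ is therefore at most
$$\mathbb P\big(\Lambda>M(I+g)\big)+3\varepsilon e^{M(I+g)}=o(1).$$
Thus $\operatorname{err}_A(p)\ge(1-o(1))\varepsilon$.

At accuracy $a$, let $\Lambda'$ be the guess's log-likelihood ratio for $+$ against $-$. Return $+$ if $\Lambda'>M(I+3g)$, and $-$ otherwise. Under $P_+$ this errs with probability $o(1)$, by the law of large numbers. Under $P_-$ it errs with probability at most $e^{-M(I+3g)}$, by Markov's inequality applied to $e^{\Lambda'}$. Hence $\operatorname{err}^*(a)=o(\varepsilon)$. ∎

If safety is required for pair-dependent accuracies, as Theorem 4.1 provides, then $+$ can be replaced by any sufficiently large matching. In the proof, replace $M$ by its size and let the uninformative guess be uniform only on the matching.

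### A.6 Proof of Theorem 5.1

Encode skeletons as sign vectors, with $s=S^*$. Put $\ell=\log(1/\delta)$ and $\Delta=S_0\triangle S_1$. Then $v(X)=\sum_{e\in\Delta}X_e(S_1)_e$.

**(a)** Let $\Gamma=2p-1$, and condition on the data, $S_0$ and $B'$. This fixes $S_1$. The entries of $B$ remain independent, and Bayes' rule gives
$$\mathbb E[B_e\mid B'_e]=\frac{3\Gamma}{4-\Gamma^2}\,s_e+\frac{2(1-\Gamma^2)}{4-\Gamma^2}\,B'_e .$$
The first coefficient is nonnegative, and the second lies in $[0,1/2]$.

If $S_1$ is farther from $s$ than $S_0$ is, then $v(s)<0$. The conditional mean of $v(B)$ is then at most $\frac12\max\{v(B'),0\}$. By Hoeffding's inequality, the switch has probability at most $e^{-\ell}=\delta$.

**(b)** Now let $\Gamma=2q-1$ and $\gamma=2a-1=\Gamma/\sqrt{32\ell}$. Put $D=\operatorname{dist}(S_0,S^*)$. An error requires one of three events.

*The proposal is wrong.* The guess $B'$ has advantage $\Gamma/2\ge\gamma$, and an estimator can always add noise. So $\mathbb P(S_1\ne S^*)\le\operatorname{err}^*(a)$.

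*The draw is a near miss, $0<D<\gamma^{-2}$.* Given the data, $S_0$ and $S^*$ are i.i.d. Reveal the unordered pair $\{S_0,S^*\}$ to an estimator whose guess has accuracy $a$. This can only help it. Before it reads the guess, its two hypotheses are equally likely. Their guess distributions have Bhattacharyya coefficient $(1-\gamma^2)^{D/2}$.

On a near miss, the estimator therefore errs with probability at least $(1-\gamma^2)^D/4\ge1/16$, where we used $\gamma^2\le1/2$. So near misses have probability at most $16\operatorname{err}^*(a)$.

*The check rejects $S^*$ although $D\ge\gamma^{-2}$.* Condition on $S_0$ and $S^*$, and evaluate the check with $S^*$ in place of $S_1$. It passes if both $v(B)$ and $v(B)-v(B')/2$ are at least $\sqrt{2D\ell}$, and this threshold is at most $\Gamma D/4$. Each quantity is a sum of $D$ independent terms in $[-3/2,3/2]$, with total mean at least $3\Gamma D/4$. So each falls short with probability at most $e^{-\Gamma^2D/18}\le\delta$.

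Adding the three bounds proves (b). ∎

### A.7 Proof of Theorem 5.2

Use the prior $\Pi(1/4,d^{-4})$, so that (a) holds. Note that $M$ is even, and again encode skeletons as sign vectors. For data from $P_+$ and a guess $B$, let $f(B)$ be the probability that the algorithm returns $+$. Let $g(B)$ be the probability that it returns neither $+$ nor $-$.

**Step 1: Other outputs are rare.** For uniform $B$, safety for perfect recovery under $P_+$ and $P_-$ gives
$$\mathbb Ef\ge\tfrac14-2d^{-4},\qquad\mathbb E(1-f-g)\ge\tfrac34-3d^{-4}.$$
Hence $\mathbb Eg\le5d^{-4}$.

For even $x$, let $\mathbb E_{x,\Gamma}$ denote expectation when $s$ is uniform subject to $\sum_es_e=x$, and $B$ is a guess of $s$ with advantage $\Gamma$. A uniform $s$ produces a uniform $B$. If $|x|\le\sqrt M$, a uniform $s$ has sum $x$ with probability $\Omega(1/d)$. So $\mathbb E_{x,\Gamma}\,g=O(d^{-3})$ for these $x$.

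**Step 2: Balanced truths fix the rule.** A skeleton with sum $x$ is at distance $(M-x)/2$ from $+$ and $(M+x)/2$ from $-$. Averaged over the corresponding models $P_s$, the algorithm's expected SHD is at least
$$\frac{M+x}2-x\,\mathbb E_{x,\Gamma}f-M\,\mathbb E_{x,\Gamma}\,g-Md^{-4}.$$
The posterior learner's is at most $(M+x)/2-x/4+Md^{-4}$. SHD safety therefore gives
$$x\big(\mathbb E_{x,\Gamma}f-\tfrac14\big)\ge-\sqrt d-O(1/d)\qquad(|x|\le\sqrt M).\tag{6}$$

Suppose $\Gamma\le1/2$. The law of $B$ is invariant under permutations of the pairs, so it is determined by the law of its number of positive entries. This number is a sum of independent Bernoulli variables with parameters $(1\pm\Gamma)/2$.

Changing $x$ by $2$ changes one summand. The others include a binomial with at least $(M-1)/2$ trials and parameter in $[1/4,3/4]$. By unimodality, shifting that binomial by one changes its law in total variation by its largest atom, which is $O(1/d)$. Thus
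$$|\mathbb E_{x,\Gamma}f-\mathbb E_{0,\Gamma}f|=O(|x|/d).$$
Applying (6) at $x=\pm2\lceil d^{3/4}\rceil$ now yields
$$\big|\mathbb E_{0,\Gamma}f-\tfrac14\big|\le\tau\quad\text{for all }\Gamma\in[0,\tfrac12],\qquad\tau=O(d^{-1/4}).\tag{7}$$

**Step 3: Even Fourier terms are small.** Write $f(B)=\sum_E\hat f(E)\prod_{e\in E}B_e$, and set
$$c_k=\binom Mk^{-1/2}\sum_{|E|=k}\hat f(E).$$
Parseval's identity and Cauchy–Schwarz give $|c_k|\le1$.

A balanced $s$ satisfies $\prod_e(1+s_ez)=(1-z^2)^{M/2}$. It follows that $\mathbb E_{0,\Gamma}f-\frac14=h(\Gamma^2)$, where $h(u)=\sum_jh_ju^j$ has coefficients
$$h_0=c_0-\tfrac14,\qquad h_j=(-1)^j\beta_jc_{2j}\ \ (j\ge1),\qquad\beta_j=\binom{M/2}j\binom M{2j}^{-1/2}.$$
Vandermonde's identity writes $\binom M{2j}$ as a sum of at most $2j+1$ terms, of which $\binom{M/2}j^2$ is the largest. So $2^{-j}\le\beta_j\le1$.

Consequently $|h|\le2$ on the complex disc $|u|\le1/2$. By (7), $|h|\le\tau\le1$ on $[0,1/4]$. The two-constants theorem (Ransford, 1995), applied in the disc slit along $[0,1/4]$, gives
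$$|h(u)|\le\tau^{\omega(u)}2^{1-\omega(u)},$$
where $\omega$ is the harmonic measure of the slit. On the circle $|u|=1/4$, the function $\omega$ is continuous and positive, so it is at least an absolute constant $\alpha>0$. Cauchy's estimate gives $|h_j|\le2\cdot4^j\tau^\alpha$.

**Step 4: Conclusion.** The success probability under $P_+$ is $\mathbb E_{M,\Gamma}f$. Since $f\ge0$ and $\binom M{2j}^{1/2}\le M^j/j!$,
$$\mathbb E_{M,\Gamma}f\le\mathbb E_{M,\Gamma}f+\mathbb E_{-M,\Gamma}f=2\sum_jc_{2j}\Gamma^{2j}\binom M{2j}^{1/2}\le\frac12+4\tau^\alpha e^{8\Gamma^2M}.$$
Take $c^2=\alpha/32$. For $\Gamma\le c\sqrt{\log d}/d$, the last term is $O(d^{-\alpha/8})$. As $P_+$ has prior mass $1/4$, the error is at least $1/8-o(1)$. ∎

### A.8 Proof of Proposition 5.3

Use $\Pi(1/2,\eta)$ with $\eta=\sigma/2$. Let $s$ be a nonempty skeleton. Under $P_s$, the posterior learner has expected F1 at least
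$$\Big(\frac12-\eta\Big)\frac{2|s|}{M+|s|}\ge\frac{|s|}{2M}-\eta .$$
The empty output has F1 equal to zero. Safety at $p=1$ therefore forces the algorithm, under $P_s$ with guess $s$, to return a nonempty skeleton with probability at least $|s|/(2M)-\eta-\sigma$.

Under $P_-$ with the same guess, this probability is at least $|s|/(2M)-2\sigma$. That bound is trivial for empty $s$. Under $P_-$, a guess of accuracy $p$ has expected size $(1-p)M$. Averaging over the guess and multiplying by the prior mass $1/2$ proves the claim. ∎

### A.9 Proofs of Theorem 6.1 and Proposition 6.2

**Step 1: One block.** The vertices are $x,y,z$, two sets $J,H$ of size $L$, and helper sets $U_1,U_2,U_3$ with $|U_k|=k$. Choose $u_k\in U_k$. Let $F$ be the edge set that joins $U_1$ to $\{x,y,z\}$, $U_2$ to $\{x,y,z\}\cup J$, and $U_3$ to $\{x\}\cup J\cup H$.

The following pairs $vv'$ are *contested*. Each has a stage $k$ and a control vertex $w$.

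| Stage $k$ | $v$ | $v'$ | $w$ |
|---|---|---|---|
| 1 | $x$ | $y$ | $z$ |
| 1 | $x$ | $z$ | $y$ |
| 2 | $x$ | $j\in J$ | $z$ |
| 3 | $j\in J$ | $h\in H$ | $x$ |

Define a distribution $P_0$ from the following independent components over $\mathbb F_3$. Each variable is the tuple of the values it holds, encoded in a common finite alphabet.

1. For each edge of $F$, both endpoints hold the same uniform value.
2. For each contested pair of stage $k$ and each $u\in U_k$, the vertices $v,u,v'$ hold the same uniform value.
3. For each contested pair, the vertices $v,v',w,u_k$ hold $\zeta,\zeta',\zeta+\zeta',\zeta-\zeta'$, with $\zeta,\zeta'$ independent and uniform. Any two of these four values are independent and determine the other two.

Two variables are independent given a set $W$ exactly when this holds in every component. This gives three properties.

- **(P1)** No edge of $F$ has a separating set, by type 1.
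- **(P2)** In each row of the table, $v'$ and $w$ are marginally independent, because they share only components of type 3.
- **(P3)** Every set separating a contested pair contains $U_k\cup\{w\}$, and this set does separate it.

For (P3), type 2 forces $U_k\subseteq W$, and type 3 then forces $w\in W$. Conversely, $U_k\cup\{w\}$ determines all of the pair's own components. Any other component containing both endpoints has type 3. There, $U_k\cup\{w\}$ contains both remaining holders if the component has stage 1, and neither otherwise. The endpoints are conditionally independent in both cases.

**Step 2: Two DAGs.** Define $G$ and $G'$ by their skeletons and vertex orders:
$$G:\quad T=F\cup\{xy\}\cup\{xj:j\in J\},\qquad\text{order }H,y,z,U_1,x,U_2,U_3,J;$$
$$G':\quad T'=F\cup\{xz\}\cup\{jh:j\in J,\,h\in H\},\qquad\text{order }J,y,z,U_1,U_2,x,U_3,H.$$

We claim that $P_0$ is Markov to both. It suffices that, in each component, every value is either independent of the earlier values or a function of values held by earlier neighbors. Type 1 is immediate. In type 2, the helper comes between $v$ and $v'$ in both orders and is adjacent to both. In type 3, the holders appear as follows.

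| Stage | Order in $G$ | Order in $G'$ |
|---|---|---|
| 1 | $y,z,u_1,x$ | $y,z,u_1,x$ |
| 2 | $z,x,u_2,j$ | $j,z,u_2,x$ |
| 3 | $h,x,u_3,j$ | $j,x,u_3,h$ |

In each entry, the first two values are independent, and each of the last two holders has two earlier neighbors in the component. This proves the claim.

**Step 3: The cascade.** Run PC with tests that are exact for $P_0$. By (P1), no edge of $F$ is ever deleted. By (P2), every pair $v'w$ is deleted at level $0$. By (P3), a contested pair of stage $k$ cannot be deleted before level $k+1$. At that level it is deleted if $vw$ is present, and it can never be deleted once $vw$ is gone.

At level $2$, the earlier of $xy$ and $xz$ is therefore deleted, and the other remains permanently.

- If $xz$ is deleted, every $xj$ remains. The current graph always contains $T$.
- If $xy$ is deleted, every $xj$ is deleted at level $3$, so every $jh$ remains. The current graph always contains $T'$.

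In a DAG to which $P_0$ is Markov, a nonadjacent pair is separated by the parents of its later vertex. Those parents stay adjacent to that vertex here, so all other pairs are eventually deleted. Thus **PC returns $T$ if $xz$ precedes $xy$, and $T'$ otherwise.** Note that $\operatorname{dist}(T,T')\ge L^2$.

**Step 4: The prior.** Take $m$ independent blocks. In each, choose uniformly a type, $G$ or $G'$, and independently choose whether to swap the labels of $y$ and $z$. The unperturbed distribution depends only on the swaps.

For large $n$, all of the finitely many tests are correct with probability at least $1-\eta/2$ under each unperturbed distribution. Fix such an $n$. For a DAG on finite alphabets, unfaithful conditional probability tables have measure zero (Meek, 1995). So each of the $4^m$ DAGs has a faithful distribution whose $n$-sample law is within $\eta/2$ of the unperturbed one. These are our models. Under each, the tests behave as in Step 3 with probability at least $1-\eta$.

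**Proof of (a).** Given the swaps, the $2^m$ choices of types have distinct skeletons. Their data laws all lie within $\eta/2$ of one common law. The average success probability is thus at most $2^{-m}+\eta$.

**Proof of (b).** Suppose that in some block the true edge among $xy,xz$ precedes the false one. By (P1) and (P3), both PC and gPC delete it. A successful order must therefore identify the false pair in every block.

Reveal the types to the ordering rule. Since $F$ is symmetric in $y$ and $z$, a swap changes the skeleton only on $xy$ and $xz$. The rule must guess $m$ independent fair bits, each from two answers of accuracy $p$. Its best success probability is $(p^2+p(1-p))^m=p^m$.

**Proof of (c).** When the tests behave as in Step 3, $\mu$ is uniform over $2^m$ skeletons, one of which is $S^*$. Let $\Delta_i$ be the contested pairs of block $i$, and put $Z_i=\prod_{e\in\Delta_i}R_e$. Lemma 4.2 gives $K(S^*\mid B)\ge\prod_i(1+Z_i)^{-1}$.

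By C2 we may take $p=q$. With $\Gamma=2q-1$, the failure probability is at most
$$\sum_i\mathbb E\frac{Z_i}{1+Z_i}\le\sum_i\mathbb E\sqrt{Z_i}\le m\left(\frac{\sqrt{1+\Gamma}+\sqrt{1-\Gamma}}2\right)^{L^2}\le me^{-\Gamma^2L^2/8}.$$
Adding the probability $\eta$ of a test error completes (b) and (c). ∎

**Proof of Proposition 6.2.** Add all arrows $h\to j$ to $G$. The distribution $P_0$ is still Markov to this DAG, so we can perturb it to a faithful model as in Step 4. The true skeleton $S^*$ consists of $T$ and all $L^2$ pairs $jh$.

Since $|T|=O(L)$, we have $\mathrm{F1}(T,S^*)=O(1/L)$. Since $\operatorname{dist}(T',S^*)=L+2$, we have $\mathrm{F1}(T',S^*)=1-O(1/L)$.

The pair $xz$ is absent from $S^*$, and $xy$ is present. PC-Guess therefore places $xz$ first with probability $p^2+p(1-p)=p$. By Step 3, outside an event of probability $\eta$, it then returns $T$ and otherwise returns $T'$. ∎
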